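# A Short Proof of Obuchowska's Generalization of the Frank-Wolfe Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Obuchowska proved that a feasible programme with finitely many inequality constraints attains a finite infimum, provided that each of its functions is a quasi-convex polynomial or a faithfully convex function affine along its directions of recession. We give a short, self-contained proof. It consists of a midpoint inequality and a single induction on the dimension, and it uses no structure theory of polynomials, no algorithm and no theorem on closed projections. It applies to all continuous quasi-convex functions on $\mathbb{R}^n$ which, on every line, are either constant or tend to infinity in absolute value. For the two original classes of functions we also give a short justification of Obuchowska's algorithm for deciding whether a feasible programme is bounded.

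**Keywords:** Frank-Wolfe theorem, quasi-convex polynomials, faithfully convex functions, existence of optimal solutions

## 1. Introduction

This paper concerns the programme

$$\text{minimize } f_0(x) \tag{1}$$

$$\text{subject to: } x\in\mathcal R=\{x\in\mathbb R^n \mid f_i(x)\le 0,\ i\in J=\{1,\dots,m\}\}, \tag{2}$$

in which each $f_i:\mathbb R^n\to\mathbb R$, $i\in J\cup\{0\}$, is a quasi-convex polynomial or a faithfully convex function. Following Rockafellar [10], a function of the second kind is written as $f(x)=F(c+Bx)+\langle a,x\rangle+d$, with $F$ finite and strictly convex. It is required to satisfy

$$s\in 0^+f\ \Rightarrow\ Bs=0, \tag{3}$$

where $0^+f$ consists of the vectors $s$ such that $t\mapsto f(x+ts)$ is nonincreasing for every $x$.

Frank and Wolfe [5] showed that a quadratic function bounded below on a nonempty polyhedron has a minimizer there. Attainment was later established for convex quadratic programmes with convex quadratic constraints (see Luo and Zhang [7]), for convex polynomial programmes (see Belousov and Klatte [2]), and for quasi-convex polynomial programmes by Bank and Mandel [1]. The main theorem of Obuchowska [9, Theorem 4.1] covers all of the programmes (1)–(3): if $\mathcal R\ne\emptyset$ and $f_0$ is bounded below on $\mathcal R$, then an optimal solution exists.

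The proof in [9] imports from [1] an analysis of the homogeneous parts of a quasi-convex polynomial, and uses it to describe recession cones by linear systems. It then justifies an algorithm that deletes constraints, and reconstructs an optimal solution from the output. Two general approaches to attainment are also available. Bertsekas and Tseng [3] develop a theory of asymptotic directions of nested sets. Martínez-Legaz, Noll and Sosa [8, Theorem 1] use induction on the dimension, under the hypothesis that all projections of the feasible set are closed. To verify this hypothesis for convex polynomial constraints, they combine a separate result on level sets with a theorem of Klee [6] on intersections of sets without asymptotes.

Our proof needs none of these preparations. The only properties it uses are continuity, quasi-convexity and a condition on functions of one variable, which is evident for polynomials. A midpoint inequality carries this information from one line to all parallel lines, for both classes of functions at once. One variable can then be eliminated without changing the set of objective values. The reduced problem has the same form as the original, so the closedness of a projection never has to be examined.

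Several ingredients have earlier sources. For quasi-convex polynomials, the conclusion of Lemma 2.2 goes back to [1] (see [9, Lemmas 2.4 and 2.6]). Discarding constraints that decrease along a direction of recession is a familiar device [2, 3, 7, 9]. The closest precedent for our induction is [8], where Remark 6 also isolates a rigidity property of the objective along rays. Relatives of Definition 2.1 are the bidirectionally flat convex functions of [3] and the conditions along rays in [4]. Our contribution is the direct proof of Lemma 2.2 from the one-variable condition, and its use on the objective and all the constraints in one induction.

The complete proof consists of the three lemmas of Section 2 and Theorem 3.1. Section 4, which that proof does not use, treats the algorithm of [9].

## 2. Auxiliary results on (quasi-)convex functions along lines

Recall that $f:\mathbb R^n\to\mathbb R$ is quasi-convex if its value at any point of a segment is at most the larger of its values at the endpoints. Equivalently, its lower level sets are convex. Put

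$$K(f)=\{s\in\mathbb R^n \mid \sup_{t\ge0}f(ts)<\infty\}.$$

**Lemma 2.1.** *Let $f$ be quasi-convex and $x\in\mathbb R^n$. Then $f(x+ts)$ is bounded above for $t\ge0$ if and only if $s\in K(f)$.*

**Proof:** For any $x$ and $y$, the point $x+ts$ is the midpoint of $y+2ts$ and $2x-y$. Hence

$$f(x+ts)\le\max\{f(y+2ts),\,f(2x-y)\}.$$

So an upper bound on one half-line with direction $s$ gives an upper bound on any other. □

**Definition 2.1.** A continuous quasi-convex function $f:\mathbb R^n\to\mathbb R$ is *admissible* if, for all $x,s\in\mathbb R^n$, either $t\mapsto f(x+ts)$ is constant on $\mathbb R$, or $|f(x+ts)|\to\infty$ as $t\to+\infty$.

The restriction of an admissible function to a subspace is clearly admissible.

**Lemma 2.2.** *Let $f$ be admissible and $s\in K(f)$.*

(a) *If $-s\in K(f)$, then $f(x+ts)=f(x)$ for all $x\in\mathbb R^n$ and $t\in\mathbb R$.*

(b) *If $-s\notin K(f)$, then $f(x+ts)\to-\infty$ as $t\to+\infty$, for all $x\in\mathbb R^n$.*

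**Proof:** By Lemma 2.1, $\varphi(t)=f(x+ts)$ is bounded above for $t\ge0$. It is therefore constant or tends to $-\infty$ as $t\to+\infty$. In case (b), Lemma 2.1 shows that $\varphi$ is unbounded for $t\le0$, so it is not constant. In case (a), a nonconstant $\varphi$ would tend to $-\infty$ at both ends, contradicting $\varphi(0)\le\max\{\varphi(t),\varphi(-t)\}$. □

**Lemma 2.3.** *Quasi-convex polynomials, and faithfully convex functions satisfying* (3), *are admissible.*

**Proof:** A nonconstant polynomial in $t$ tends to infinity in absolute value, which settles the first class.

A function $f$ of the second class is finite and convex, hence continuous and quasi-convex. We use the fact that a convex function on $\mathbb R$ is either nonincreasing or tends to $+\infty$ as $t\to+\infty$. If $s\notin K(f)$, this fact and Lemma 2.1 give $f(x+ts)\to+\infty$ for every $x$. If $s\in K(f)$, they give $s\in0^+f$. Then $Bs=0$ by (3), so $f(x+ts)=f(x)+t\langle a,s\rangle$, which is constant or tends to infinity in absolute value. □

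## 3. The Frank-Wolfe type theorem for (quasi-)convex objective function and constraints

**Theorem 3.1.** *Let $f_0,\dots,f_m$ be admissible. If $\mathcal R$ is nonempty and $f_0$ is bounded below on $\mathcal R$, then $f_0$ attains its infimum over $\mathcal R$.*

**Proof:** We use induction on $n$, with $m\ge0$ arbitrary. Fix $x_0\in\mathcal R$ and consider the closed convex set

$$S=\{x\in\mathcal R \mid f_0(x)\le f_0(x_0)\}.$$

If $S$ is bounded, as it is when $n=0$, then $f_0$ has a minimizer on $S$, and this point is optimal.

Otherwise $S$ contains a half-line $x_0+ts$, $t\ge0$, with $s\neq0$. (Take for $s$ a cluster point of $(x_k-x_0)/\|x_k-x_0\|$, where $x_k\in S$ and $\|x_k\|\to\infty$.) Every $f_i$ is bounded above on this half-line. By Lemmas 2.1 and 2.2, each $f_i$ is either constant on all lines parallel to $s$, or tends to $-\infty$ on all half-lines with direction $s$. The objective $f_0$ is of the first kind, because it is bounded below on $\mathcal R$. Let $I\subseteq J$ index the constraints of the first kind, and put

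$$\mathcal R'=\{y\in s^\perp \mid f_i(y)\le0,\ i\in I\}.$$

If $x\in\mathcal R$, then its orthogonal projection onto $s^\perp$ lies in $\mathcal R'$. If $y\in\mathcal R'$, then $y+ts\in\mathcal R$ for all large $t$. Neither move changes the value of $f_0$, so

$$f_0(\mathcal R')=f_0(\mathcal R).$$

In particular, $\mathcal R'$ is nonempty and $f_0$ is bounded below on it. The induction hypothesis, applied in the $(n-1)$-dimensional space $s^\perp$, shows that this common set of values has a least element. □

By Lemma 2.3, Theorem 3.1 contains Obuchowska's theorem in full.

**Corollary 3.1** ([9, Theorem 4.1]). *Let each $f_i$, $i\in J\cup\{0\}$, be a quasi-convex polynomial or a faithfully convex function satisfying* (3). *If $\mathcal R\neq\emptyset$ and $f_0$ is bounded below on $\mathcal R$, then problem* (1)–(2) *has an optimal solution.*

Corollaries 4.2 and 4.4 of [9] also extend to admissible functions.

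**Corollary 3.2.** *Let $f_1,\dots,f_m$ be admissible. If the system $f_i(x)\le\epsilon$, $i\in J$, is solvable for every $\epsilon>0$, then $\mathcal R\ne\emptyset$.*

**Proof:** Let $P_j$ be the statement that, for every $\epsilon>0$, some point satisfies $f_i\le0$ for $i\le j$ and $f_i\le\epsilon$ for $i>j$. We are given $P_0$ and must prove $P_m$.

Assume $P_{j-1}$ and fix $\epsilon>0$. Consider the set defined by $f_i\le0$ for $i<j$ and $f_i-\epsilon\le0$ for $i>j$. By $P_{j-1}$, applied with arbitrarily small tolerances, this set is nonempty and the infimum of $f_j$ over it is at most $0$. By Theorem 3.1, the infimum is $-\infty$ or is attained. In either case $f_j\le0$ at some point of the set, which proves $P_j$. □

**Corollary 3.3.** *If $f_1,\dots,f_m$ are admissible, then $T(\mathcal R)$ is closed for every affine map $T$.*

**Proof:** For $y$ in the closure of $T(\mathcal R)$, the convex polynomial $\|T(x)-y\|^2$ has infimum $0$ over $\mathcal R$. By Theorem 3.1 this infimum is attained. □

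*Remark 1.* Neither quasi-convexity nor the condition on lines can be removed from Definition 2.1. The convex function $e^{-x}$ fails only the latter, and the polynomial $x_1^2+(x_1x_2-1)^2$ fails only the former. Both have the unattained infimum $0$.

*Remark 2.* Theorem 3.1 is strictly more general than Corollary 3.1. Let $C=\{x\in\mathbb R^3\mid x_3\ge (x_1^2+x_2^2)^{1/2}\}$ and $f(x)=\operatorname{dist}(x,C)^2-x_3$. This convex function tends to $-\infty$ along every nonzero direction in $C$, and to $+\infty$ along every direction outside $C$. Thus $f$ is admissible and $K(f)=C$. Since $C$ is not polyhedral, Lemma 4.1 below shows that $f$ belongs to neither class in Corollary 3.1.

## 4. The algorithm for deciding boundedness

In this section the functions $f_i$ are as in Corollary 3.1. The algorithm of [9] takes as input a linear description of the cones $K(f_i)$. For polynomials, the existence of such a description is deduced in [9] from [1]. We include a direct proof.

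**Lemma 4.1.** *Let $f$ be a quasi-convex polynomial or a faithfully convex function satisfying* (3). *Then there are a matrix $B$ and a vector $a$ such that*

$$K(f)=\{s \mid Bs=0,\ \langle a,s\rangle\le0\}.$$

*In the faithfully convex case one may take $B$ and $a$ from the representation of $f$.*

**Proof:** In the faithfully convex case, the proof of Lemma 2.3 shows that $s\in K(f)$ implies $Bs=0$. Moreover, $Bs=0$ gives $f(ts)=f(0)+t\langle a,s\rangle$. The formula follows.

Now let $f$ be a polynomial and write $K=K(f)$. The inequality $f(t(s+s'))\le\max\{f(2ts),f(2ts')\}$ shows that the cone $K$ is convex. By Lemma 2.2 and quasi-convexity, $K=\{s\mid f(ts)\le f(0)\text{ for all }t\ge0\}$, so $K$ is closed. Choose $B$ whose kernel is $V=\operatorname{span}K$. If $K=V$, take $a=0$.

Otherwise $f|_V$ has degree $\mu\ge1$. Let $q$ be its leading form. Since $K$ has interior points relative to $V$, some $s\in K$ has $q(s)\ne0$. Then $f(ts)$ has degree $\mu$ and tends to $-\infty$ as $t\to+\infty$. By quasi-convexity it cannot also do so as $t\to-\infty$, so $\mu$ is odd. Hence each $u\in V$ with $q(u)\neq0$ lies in $K$ or in $-K$. Such vectors are dense in $V$, so $V=K\cup(-K)$.

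As $K\neq V$ is a closed convex cone, there is a nonzero $a\in V$ with $\langle a,\cdot\rangle\le0$ on $K$. If $u\in V$ and $\langle a,u\rangle<0$, then $-u\notin K$, and so $u\in K$. Taking closures completes the proof. □

Fix any such pair $B_i,a_i$ for each $f_i$. For $I\subseteq J\cup\{0\}$ put

$$K(I)=\bigcap_{i\in I}K(f_i),\qquad \mathcal R(I)=\{x\mid f_i(x)\le0,\ i\in I\setminus\{0\}\}.$$

**Algorithm A** ([9]). Start with $J_0=J\cup\{0\}$. At stage $k=0,1,\dots$, proceed as follows.

1. If $\langle a_0,s\rangle<0$ for some $s\in K(J_k)$, stop and report "unbounded".
2. Otherwise let $J_{k+1}$ consist of those $i\in J_k$ for which $\langle a_i,\cdot\rangle$ vanishes on $K(J_k)$. If $J_{k+1}=J_k$, stop and report "bounded". If not, pass to stage $k+1$.

**Theorem 4.1** (cf. [9, Theorem 3.1]). *Let the functions $f_i$ be as in Corollary 3.1, and let $\mathcal R\neq\emptyset$. Algorithm A stops at a stage $k\le\min\{m,n\}$, and it reports correctly whether $f_0$ is bounded below on $\mathcal R$.*

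**Proof:** For $s\in K(f_i)$, case (a) of Lemma 2.2 occurs when $\langle a_i,s\rangle=0$, and case (b) occurs when $\langle a_i,s\rangle<0$. Let $D_k$ be the subspace $K(J_k)\cap(-K(J_k))$.

Suppose that stage $k$ is not the last, so that $0\in J_{k+1}$. For each $i\in J_k\setminus J_{k+1}$ choose $s_i\in K(J_k)$ with $\langle a_i,s_i\rangle<0$, and let $s$ be the sum of these vectors. Along $s$, the functions indexed by $J_{k+1}$ are constant, and those indexed by $J_k\setminus J_{k+1}$ tend to $-\infty$. Every point of $\mathcal R(J_{k+1})$ can therefore be moved into $\mathcal R(J_k)$ without changing $f_0$. Since $\mathcal R(J_k)\subseteq\mathcal R(J_{k+1})$, the set of objective values equals $f_0(\mathcal R)$ at every stage. Furthermore, at least one constraint is deleted, $D_k\subseteq D_{k+1}$, and $s\in D_{k+1}\setminus D_k$. This gives the bound on the number of stages.

Now let $k$ be the last stage. If the report is "unbounded", take the vector $s$ found in step 1 and any $x\in\mathcal R(J_k)$. By Lemma 2.2, $x+ts\in\mathcal R(J_k)$ for large $t$, and $f_0(x+ts)\to-\infty$.

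If the report is "bounded", then $K(J_k)=D_k$, and all $f_i$ with $i\in J_k$ are constant along $D_k$. So $f_0$ takes the same values on $\mathcal R(J_k)\cap D_k^\perp$ as on $\mathcal R(J_k)$. A lower level set of $f_0$ in $\mathcal R(J_k)\cap D_k^\perp$ contains no half-line, because its direction would lie in both $K(J_k)=D_k$ and $D_k^\perp$. Such a level set is closed and convex, hence compact. Therefore $f_0$ is bounded below. □

*Remark 3.* The number of iterations is given in [9] as at most $\min\{m-1,n-1\}$. With stages counted by the index $k$, that bound does not hold in general: for $m=n=1$, $f_0=0$ and $f_1(x)=x$, the algorithm stops at $k=1$. This has no bearing on the correctness of its reports.
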